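# Counting the inequalities of differential positivity on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict differential positivity on a compact forward invariant set can be certified by finitely many smooth, state-dependent linear inequalities on tangent vectors. The paper asks how many are needed when the shape of the cone may vary with the state. Suppose that the dimension is $n\ge3$, the tangent bundle is trivial, and the fixed points and periodic orbits in the set are hyperbolic. Let $m_*$ be the largest number that one of these orbits needs by itself ($m_*=n$ if there are none). We show that the whole set needs at most $m_*+1$ inequalities, and exactly $m_*$ if $m_*\ge n+2$. The extra inequality can be unavoidable. The proof also shows that, for $n\ge4$, a strictly differentially positive system without fixed points or periodic orbits in the set is cooperative in a moving frame whenever its dominated hyperplane bundle is trivial.

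## I. Introduction

The positivity of a linear system is easiest to certify on a polyhedral cone, one facet at a time. The number of facets is not controlled by the dimension. It grows without bound when the subdominant modes rotate fast compared with the spectral gap [7], [8].

Differential positivity requires an invariant cone field for the linearization of a nonlinear system [2]. Forni [1] represents polyhedral cone fields by $m$ smooth linear inequalities and gives a pointwise test for them on compact sets. How small can $m$ be? Each fixed point and periodic orbit gives a lower bound. One might expect quasi-periodic and chaotic trajectories to add to it, since tangent vectors can rotate along them just as fast.

In this paper we show that they add at most one inequality, provided that $n\ge3$, the tangent bundle is trivial, and there are finitely many fixed points and finitely many periodic orbits below any given period. This holds however weak the contraction of the cones is. It follows from a theorem that extends certificates from the short periodic orbits and fixed points to the whole set.

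Earlier converse results construct cone fields for particular attractors [3], [4]. Constant polyhedral cones are studied in [5], [6]. We know of no earlier result on the least number of state-dependent inequalities. The closest work in method is Bochi's [9], which builds almost invariant sections for fibrewise isometries over minimal diffeomorphisms. We take from it the idea of combining long return times with the bounded homotopies of Calder and Siegel [10]. Here the action on frames is not isometric, and fixed points and periodic orbits are present.

Section II defines certificates, and Section III turns them into contracting polytopes. Section IV states and proves the main results. Section V shows that the extra inequality and the restriction $m\ge4$ in the extension theorem cannot be dropped.

## II. Polyhedral cone fields

Let $\Sigma:\dot x=f(x)$ be a smooth system on a manifold $\mathcal X$ of dimension $n\ge3$, with flow $\psi_t$. Let $\mathcal C$ be compact and forward invariant. Cutting off $f$ away from $\mathcal C$, we may assume that the flow is complete. The set $\Lambda:=\bigcap_{t\ge0}\psi_t(\mathcal C)$ is compact and invariant.

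Throughout, $\Sigma$ is *strictly differentially positive* in $\mathcal C$. That is, some continuous field $\mathcal K$ of closed, convex, pointed, solid cones satisfies $\partial\psi_t\mathcal K\subseteq\mathcal K$ for $t\ge0$, and $\partial\psi_\tau(\mathcal K\setminus\{0\})\subseteq\operatorname{int}\mathcal K$ for some $\tau>0$.

Let $\mathcal D\subseteq\mathcal C$ be compact and forward invariant. A *certificate of size $m$* on $\mathcal D$ consists of smooth covector fields $F_1,\dots,F_m$ with two properties at each $x\in\mathcal D$. First, the cone $\{\delta x: F_j(x)\delta x\ge0\ \forall j\}$ is pointed and contains a vector on which every $F_j$ is positive. Second, every nonzero $\delta x$ in this cone satisfies
$$F_i(x)\delta x=0\ \Rightarrow\ (L_fF_i)(x)\,\delta x>0, \tag{1}$$
where $L_f$ is the Lie derivative.

Condition (1) is the test of [1, Theorem 3]. It makes every $F_j$ positive on $\partial\psi_t\delta x$ for $t>0$. Unlike [1, Example 1], we do not require the cones at different points to be linearly equivalent, and inequalities may be redundant.

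Let $m(\mathcal D)\ge n$ be the least size of a certificate on $\mathcal D$. A certificate of size $n$ is a change of variables $z=F(x)\delta x$ in which the linearization reads $\dot z=M(x)z$, with $M$ positive off the diagonal. In that case we call $\Sigma$ *cooperative in a moving frame*.

**Example 1** (*a focus*). Let $\dot x=Ax$ on $\mathbb R^3$ have eigenvalues $-1$ and $-2\pm i\omega$, with $\omega>0$. By Farkas' lemma, a certificate at the origin gives $FA=MF$ for an $m\times m$ matrix $M$ that is nonnegative off the diagonal. This matrix has a positive eigenvector for $-1$, and it has the eigenvalues $-2\pm i\omega$. The Dmitriev–Dynkin bound [7] gives $\omega\le\cot(\pi/m)$. Thus $m(\{0\})>\pi\omega$.

## III. Geometric conditions

### A. The dominated hyperplane

The first lemma is a standard consequence of Birkhoff's contraction theorem [15].

**Lemma 1.** There are a smooth vector field $e$, a continuous covector field $\alpha$ on $\mathcal C$ with $\alpha e=1$, and functions $a_t>0$ with $\psi_t^*\alpha=a_t\alpha$. Put $H:=\ker\alpha$ and $B_t:=a_t^{-1}\partial\psi_t|_H$. For some metric on $H$ and constants $0<\lambda\le\mu$,
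$$-\mu\le\tfrac{d}{dt}\log|B_ty|\le-\lambda\qquad\forall y\in H\setminus\{0\}. \tag{2}$$
The bundle $H$ does not depend on $\mathcal K$.

*Proof.* Choose $e\in\operatorname{int}\mathcal K$. By compactness, $\partial\psi_\tau$ and its transpose contract the Hilbert metrics of $\mathcal K$ and $\mathcal K^*$ uniformly, with images of bounded diameter. So the nested cones $\psi_t^*\mathcal K^*$ shrink uniformly to an invariant ray in $\operatorname{int}\mathcal K^*$. This defines $\alpha$. The identity $a_t(x)^{-1}=\alpha(x)\,\partial\psi_t(x)^{-1}e(\psi_tx)$ shows that $a_t$ is smooth in $t$.

For small $y\in H$, the vectors $a_t^{-1}\partial\psi_t(e\pm y)$ lie in the bounded slices $\mathcal K\cap\{\alpha=1\}$, and their Hilbert distance decays exponentially. Hence $\|B_t\|\le \mathrm{const}\cdot e^{-2\lambda t}$ for some $\lambda>0$, in any metric $|\cdot|_0$. For $L$ large, $|y|^2:=\int_0^Le^{2\lambda t}|B_ty|_0^2\,dt$ satisfies (2).

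Finally, $\|\partial\psi_t\|$ is comparable to $a_t$. Therefore $H=\{y:|\partial\psi_ty|/\|\partial\psi_t\|\to0\}$, which does not involve $\mathcal K$. ∎

### B. Configurations

A *configuration of size $m$* on $\mathcal D$ is a tuple $\xi=(\xi_1,\dots,\xi_m)$ of continuous sections of $H^*$ whose convex hull has $0$ in its interior at every point. Equivalently, the polytopes
$$\Omega(x):=\{y\in H(x):\xi_j(x)y\le1\ \forall j\}$$
are bounded. Homotopies are always taken through configurations.

Lemma 1, applied to the cone of a certificate, shows that this cone meets $H$ only at $0$. So the *trace* $(-F_i|_H)_i$ of a certificate is a configuration. We call a configuration *realizable* if it is homotopic to such a trace.

Set $\nabla\xi_i(x):=\frac{d}{dt}\big|_{t=0}\,\xi_i(\psi_tx)B_t(x)$. An object is *flow-differentiable* if it and its derivative along the flow are continuous. The *cost* of a flow-differentiable configuration is
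$$c_\xi(x):=\max\{\nabla\xi_i(x)y\ :\ 1\le i\le m,\ y\in\Omega(x),\ \xi_i(x)y=1\}.$$
It is upper semicontinuous in $(\xi,\nabla\xi)$, hence in $x$. We call $\xi$ *contracting* if $c_\xi<0$ on $\mathcal D$.

**Lemma 2.** Let $\xi$ be a configuration on $\mathcal D$.

(i) Suppose that $\xi$ is flow-differentiable and that, for some $L>0$, $\int_0^Lc_\xi(\psi_tx)\,dt<0$ for all $x\in\mathcal D$. Then $e^\sigma\xi$ is contracting for some function $\sigma$.

(ii) Suppose that $\xi$ is homotopic to a contracting configuration on a compact forward invariant $\mathcal D'\subseteq\mathcal D$. Then $\xi$ is homotopic on $\mathcal D$ to a flow-differentiable configuration whose cost is below a negative constant near $\mathcal D'$.

*Proof.* (i) Write $c_\xi$ as a decreasing limit of continuous functions. By compactness one of them, $\bar c$, still has negative integrals. Put $\sigma(x):=\frac1L\int_0^L(L-t)\bar c(\psi_tx)\,dt$. Then
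$$c_{e^\sigma\xi}=c_\xi+\dot\sigma\le\frac1L\int_0^L\bar c\circ\psi_t\,dt<0.$$

(ii) By homotopy extension, we may assume that $\xi|_{\mathcal D'}$ is contracting. The average $\xi^\tau(x):=\frac1\tau\int_0^\tau\xi(\psi_tx)B_t\,dt$ is flow-differentiable on $\mathcal D$. As $\tau\to0$, it tends uniformly to $\xi$, and $\nabla\xi^\tau\to\nabla\xi$ uniformly on $\mathcal D'$. Upper semicontinuity gives the claim. ∎

Part (i) widens the cone by a scalar function, as in the Kuramoto example of [1].

**Lemma 3.** A contracting configuration on $\mathcal D$ is realizable. If $\mathcal D$ is invariant, every realizable configuration on $\mathcal D$ is homotopic to a contracting one.

*Proof.* Let $\xi$ be contracting. Define $F_i(se+y):=s-\varepsilon\xi_iy$ for $y\in H$. The cone is pointed, $F_ie=1$, and $s>0$ on nonzero vectors of the cone. We have
$$a_t^{-1}\partial\psi_t(e+y)=e+B_ty+b_t,$$
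where $b_t\in H$ is independent of $y$ and $b_0=0$. If $e+y$ lies in the cone and $F_i(e+y)=0$, then $\varepsilon y\in\Omega$ and $\xi_i(\varepsilon y)=1$. Hence $(L_fF_i)(e+y)\ge-c_\xi-O(\varepsilon)$, which is positive for small $\varepsilon$.

To obtain smoothness, choose smooth $\tilde F_i$ within $\tau^2$ of $F_i$ on $\mathcal D$ and take $\frac1\tau\int_0^\tau\psi_t^*\tilde F_i\,dt$. As $\tau\to0$, these fields and their Lie derivatives converge on $\mathcal D$ to $F_i$ and $L_fF_i$. By compactness they form a certificate for small $\tau$, with trace close to $\varepsilon\xi$.

Conversely, take a certificate on an invariant $\mathcal D$, and a continuous vector field $u$ in its cone with $|\alpha u|=1$. By (2), the vectors $(a_t^{-1}\partial\psi_tu)(\psi_{-t}x)$ converge uniformly as $t\to\infty$. The limit $v(x)$ lies in the cone and satisfies $\partial\psi_tv=a_t\,v\circ\psi_t$, so $F_iv>0$ for every $i$. Put $\xi_i:=-F_i|_H/(F_iv)$. Then $F_i(v+y)=(F_iv)(1-\xi_iy)$, and (1) says that $c_\xi<0$. ∎

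## IV. The number of inequalities

### A. Main results

**Theorem 1.** Let $m\ge\max\{n,4\}$. There is a time $T_m$, depending only on $n,m,\lambda,\mu$, with the following property. Let $\mathcal P\subseteq\mathcal C$ be a compact invariant set, possibly empty, such that

- **P1** $\mathcal P$ contains all fixed points in $\mathcal C$ and all periodic orbits in $\mathcal C$ of period at most $T_m$;
- **P2** for each $T$, the periodic orbits in $\mathcal C\setminus\mathcal P$ of period at most $T$ do not accumulate on $\mathcal P$.

Then a configuration of size $m$ on $\mathcal C$ is realizable if and only if its restriction to $\mathcal P$ is realizable.

The closure of the union of all fixed points and periodic orbits always satisfies P1 and P2. Under the next assumption, finitely many orbits suffice.

**Assumption 1.** $\mathcal C$ contains finitely many fixed points and, for each $T$, finitely many periodic orbits of period at most $T$.

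This holds when the fixed points and periodic orbits in $\mathcal C$ are hyperbolic. Let $m_*$ be the supremum of $m(\gamma)$ over all fixed points and periodic orbits $\gamma\subseteq\mathcal C$, with $m_*:=n$ if there are none.

**Theorem 2.** Under Assumption 1,
$$m_*\le m(\mathcal C)\le\max\{m_*,2n\}.$$
If in addition $T\mathcal X$ is trivial over $\mathcal C$, then
$$m(\mathcal C)\le m_*+1,\qquad\text{and}\qquad m(\mathcal C)=m_*\ \text{ whenever } m_*\ge n+2.$$

The second part covers $\mathbb R^n$, tori and cylinders.

A configuration of size $n$ gives the frame $(\xi_i-\xi_n)_{i<n}$ of $H^*$, and a frame gives such a configuration. So Theorem 1 with $\mathcal P=\emptyset$ has the following consequence.

**Corollary 1.** Let $n\ge4$, and suppose that $\mathcal C$ contains no fixed point and no periodic orbit of period at most $T_n$. Then $\Sigma$ is cooperative in a moving frame on $\mathcal C$ if and only if $H$ is trivial.

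### B. Three tools

The proof of Theorem 1 carries a fixed simplex along an orthonormal frame, and resets the frame from time to time. Lemma 4 gives a negative cost between resets. Lemma 5 bounds the cost of a reset, however long the frame has been carried. Lemma 6 makes resets rare.

Let $k:=m-1$. Consider the simplices in $\mathbb R^k$ with vertices
$$d_i=R(e_i-p),\qquad i=1,\dots,m. \tag{3}$$
Here $e_1,\dots,e_k$ is the canonical basis, $e_m:=0$, $R$ is upper triangular with positive diagonal, and $p$ is interior to the convex hull of the $e_i$. The parameters $\Delta=(R,p)$ form a convex set. By Gram–Schmidt, every ordered simplex with $0$ in its interior is uniquely an orthogonal image of one of these.

The graded scaling in the next proof is the classical way of making a triangular system diagonally dominant; compare [14].

**Lemma 4.** There is a simplex $\Delta_*$, depending only on $k,\lambda,\mu$, with the following property. Let $Z$ be upper triangular, with diagonal in $[-\mu,-\lambda]$ and entries of modulus at most $\mu$. If $d_j\cdot y\le1$ for all $j$ and $d_i\cdot y=1$, then $(Zd_i)\cdot y\le-\lambda/2$.

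*Proof.* First let $Z=-\operatorname{diag}(z_1,\dots,z_k)$, $R=I$ and $p=\varepsilon\mathbf 1$, where $k\varepsilon=\lambda/(4\mu)$. The numbers $u_j:=1-d_j\cdot y\ge0$ satisfy
$$y_l=u_m-u_l,\qquad \varepsilon\sum_{l\le k}u_l+(1-k\varepsilon)u_m=1.$$
Hence $u_m\le4/3$ and
$$(Zd_m)\cdot y=\varepsilon\sum_{l\le k} z_l(u_m-u_l)\le-\lambda+(\lambda+k\varepsilon\mu)u_m.$$
If $u_m=0$, this is at most $-\lambda$. If $u_i=0$ with $i\le k$, then
$$(Zd_i)\cdot y=(Zd_m)\cdot y-z_iu_m\le-2\lambda/3.$$
For general $Z$, take $R=\operatorname{diag}(\kappa,\dots,\kappa^k)$. This replaces $Z$ by $R^{-1}ZR$, whose entries are $\kappa^{j-i}Z_{ij}$. A small $\kappa$ gives the claim. ∎

For $k\ge3$, the group $SO(k)$ with a bi-invariant metric has finite fundamental group and positive Ricci curvature. Two published results therefore apply.

- *Calder–Siegel* [10]. Homotopic maps from a finite complex of dimension at most $r$ into $SO(k)$ are joined by a homotopy whose tracks have length bounded in terms of $k$ and $r$ alone.
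- *Milnor* [11, Theorem 19.6]. The based loop space of $SO(k)$ has the homotopy type of a CW complex with finitely many cells in each dimension.

**Lemma 5.** For $k\ge3$ there is $b=b(k,n)$ with the following property. Let $Y$ be a compact subset of an $(n-1)$-manifold, and let $Y_0\subseteq Y$ be closed. Let $\Gamma:Y\times[0,1]\to SO(k)$ and $\partial_t\Gamma$ be continuous, with $\Gamma=I$ on $Y\times\{0\}$ and on $Y_0\times[0,1]$. Then there is a map $\Gamma'$ with the same properties such that

- $\Gamma'=\Gamma$ for $t$ near $0$ and $1$;
- $\Gamma'$ is homotopic to $\Gamma$ relative to $(Y\times\{0,1\})\cup(Y_0\times[0,1])$;
- $\int_0^1\|\partial_t\Gamma'(y,t)\|\,dt\le b$ for all $y$.

*Proof.* View $\Gamma$ as a family of paths over $Y/Y_0$, a compact metrizable space of dimension at most $n-1$. Products of paths are taken pointwise, so length is subadditive.

Take a fine finite cover of multiplicity at most $n$. Average sample paths with a partition of unity and project to $SO(k)$. This gives a family $\tilde\Gamma$, uniformly close to $\Gamma$, that factors through the nerve of the cover. By Calder–Siegel, the nerve carries a family $\Gamma_1$ of bounded length with the same endpoints as $\tilde\Gamma$. Write
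$$\Gamma=(\Gamma\tilde\Gamma^{-1})\,(\tilde\Gamma\Gamma_1^{-1})\,\Gamma_1 .$$
The first factor deforms to short geodesics with fixed endpoints. The second is a family of loops. By cellular approximation it deforms into the finite $(n-1)$-skeleton given by Milnor's theorem, which we represent once and for all by smooth loops of bounded length.

So $\Gamma$ deforms, with fixed endpoints, to a family of bounded length. If $Y_0\neq\emptyset$, multiply each stage by the inverse of its loop at the collapsed point. The deformation then equals $I$ on $Y_0$, and the bound at most doubles.

Make the resulting paths constant near their ends, mollify in $t$, and project to $SO(k)$. The lengths again at most double. Call the result $\Gamma_2$, and set
$$\Gamma'(y,t):=\Gamma_2(y,t)\,\Gamma(y,h(t))^{-1}\,\Gamma(y,t).$$
Here $h$ is smooth and nondecreasing, equals $0$ near $0$ and $1$ near $1$, and equals $t$ outside two end intervals. If these are short enough, the length grows by at most $1$. Deforming $h$ to the identity joins $\Gamma'$ to $\Gamma_2$. ∎

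A *section* is a compact subset $S$ of an embedded hypersurface transverse to $f$. Its interior and neighborhoods are taken in that hypersurface. It is *$T$-separated* if $\psi_t(S)\cap S=\emptyset$ for $0<t\le T$. Small compact neighborhoods of $S$ are then $T$-separated too.

Put $L(T):=(3n+2)T$. The next lemma adapts to flows the tower argument of Bonatti–Crovisier [12] and Gutman [13, Lemma 6.2].

**Lemma 6.** Let $S$ be a $T$-separated section, possibly empty. Let $A$ be a compact set with no fixed point and no periodic point of period at most $L=L(T)$. Then there is a $T$-separated section $S'\supseteq S$ whose interior is met by the trajectory of each point of $A$ at a positive time and at a negative time. It can be chosen inside the union of any given neighborhood of $S$ in its hypersurface and any given neighborhood of $\psi_{[-L,L]}(A)$ in $\mathcal X$.

*Proof.* Through a point of $A$, choose small closed transversal discs $V\subset\operatorname{int}V^+$ such that the flow embeds $V^+\times[0,L]$. We enlarge $S$ so that every point of $V$ meets its interior at a time in $(T,L)$. Repeating this in both time directions, for finitely many discs whose sets $\psi_{(-T,T)}(\operatorname{int}V)$ cover $A$, proves the lemma.

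Let $S^+$ be a small $T$-separated compact neighborhood of $S$. For $l=1,\dots,n$, let $I_l\subset J_l$ be the closed intervals with center $3lT$ and radii $T$ and $4T/3$. The $J_l$ are disjoint and lie in $(T,L)$. Choose smooth $g_l:V^+\to[0,1]$ such that

- $g_l(y)=1$ if $\psi_{I_l}(y)$ meets $S$;
- $g_l(y)=0$ unless $\psi_{\operatorname{int}J_l}(y)$ meets $\operatorname{int}S^+$.

Since $\dim V^+<n$, some $s\in(0,1)^n$ is not a value of $(g_1,\dots,g_n)$. Add to $S$ all points $\psi_t(y)\in S^+$ with $t\in J_l$ and $g_l(y)\ge s_l$, for some $l$. This takes care of every $y\in V$ with some $g_l(y)>s_l$.

The remaining points of $V$ form a compact set, covered by the open sets $\{g_l<s_l\}$. Cover it by the interiors of compact sets $V_l\subset\{g_l<s_l\}\cap\operatorname{int}V^+$, and add the pieces $\psi_{3lT}(V_l)$. For $y\in V_l$, the arc $\psi_{I_l}(y)$ meets the enlarged section only at its midpoint. So the enlarged section is $T$-separated. ∎

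### C. Proofs

*Proof of Theorem 1.* Necessity follows by restriction. For sufficiency, Lemmas 3 and 2(ii) replace the given configuration on $\Lambda$ by a homotopic flow-differentiable one, $\xi^0$. Its cost is at most $-\lambda_0$ on a neighborhood $U$ of $\mathcal P$ in $\Lambda$, where $0<\lambda_0\le\lambda/2$.

[**(i)** lift to simplices] Choose weights $q_i(x)>0$ with $\sum q_i=1$ and $\sum q_i\xi^0_i=0$ by maximizing $\sum\log q_i$. They depend smoothly on the tuple, so they are flow-differentiable. The map $y\mapsto(\xi_i^0y)_i$ embeds $H$ in the rank $k$ bundle
$$\hat H:=\{z\in\mathbb R^m:q\cdot z=0\}.$$
The $m$ coordinate functions are the vertices of a simplex in $\hat H^*$ with $0$ in its interior, and they restrict to $\xi^0$ on $H$.

On the Euclidean complement of $H$ in $\hat H$, define $B_t$ as $e^{-\lambda t}$ times the isometric transport induced by orthogonal projection. Give $\hat H$ the direct sum metric. Then (2) holds on $\hat H$ with the same $\lambda,\mu$. Since $H$ is invariant, restricting a configuration from $\hat H$ to $H$ does not increase its cost. We therefore work on $\hat H$.

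By (3), a field of simplices in $\hat H^*$ is a pair $(Q,\Delta)$, where $Q$ is an orthonormal frame and the vertices are $Qd_i$. Let $(Q_0,\Delta_0)$ be the lift of $\xi^0$. Writing $\nabla Q=QZ$, we have
$$\nabla(Qd_i)=Q(Zd_i+\dot d_i).$$
So the cost is at most $K(\|Z\|+|\dot\Delta|)$, where $K$ depends only on a compact set containing the values of $\Delta$. Let $K_*$ be the constant for $\{\Delta_*\}$, and define
$$c_*:=K_*(k\mu+b),\qquad T:=2+4c_*/\lambda,\qquad T_m:=L(T).$$
These numbers depend only on $n,m,\lambda,\mu$.

[**(ii)** two regimes] Let $\Psi_t$ be the flow on orthonormal frames of $\hat H^*$ that composes a frame with $B_t^{-1}$ and applies Gram–Schmidt. Along its orbits $Z$ is upper triangular. By (2), $-\mu|u|^2\le u\cdot Zu\le-\lambda|u|^2$, so $Z$ satisfies the hypotheses of Lemma 4.

Fix smooth nondecreasing functions $\theta,\chi$ on $[0,\infty)$ that vanish on $[0,1]$, with $\theta(w)=\log w$ and $\chi(w)=1$ for $w\ge2$. For $x\in\Lambda$ and $w\ge0$, put
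$$Q(x,w):=\Psi_{-\theta(w)}\,Q_0(\psi_{\theta(w)}x),\qquad \Delta(x,w):=(1-\chi(w))\Delta_0(x)+\chi(w)\Delta_*. \tag{4}$$
Follow a trajectory of $\dot x=f(x)$, $\dot w=-w$.

- While $w\ge2$, the point $\psi_{\theta(w)}x$ is constant. So $Q$ follows $\Psi$, $\|Z\|\le k\mu$, and the cost is at most $-\lambda/2$.
- While $w\le1$, the restriction of (4) to $H$ is $\xi^0$.
- The transition lasts $\log 2$.

By compactness of $\Lambda\times[0,2]$, the quantity $\|Z\|+|\dot\Delta|$ is bounded along all these trajectories by a constant that depends only on the data chosen so far.

[**(iii)** a section with two scales] Let $T'\ge T$, to be fixed in (vi). By P2, $\mathcal P$ has an open neighborhood $U_0\subseteq U$ such that $\overline{U_0}\setminus\mathcal P$ has no periodic point of period at most $L(T')$. By invariance, it has an open neighborhood $U_1$ with $\psi_t(\overline{U_1})\subseteq U_0$ for $|t|\le L(T)+T'$.

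Apply Lemma 6 with $T'$, the empty section, and $A=\overline{U_0}\setminus U_1$. Apply it again to the result, with $T$ and $A=\Lambda\setminus U_0$; this is allowed by P1. The compact sets $\psi_{[-T',T']}(\overline{U_1})$ and $\psi_{[-L(T),L(T)]}(\Lambda\setminus U_0)$ are disjoint. With small neighborhoods in the second application, we obtain a $T$-separated section $S$ such that

- every point of $\Lambda\setminus U_1$ meets $\operatorname{int}S$ in both time directions;
- an arc between consecutive crossings of $S$ that meets $U_1$ lasts longer than $T'$.

The flow embeds $S\times[0,1]$. We call its image the *slab*, and put $O:=\psi_{(0,1)}(\operatorname{int}S)$.

[**(iv)** a clock] We construct a flow-differentiable $w:\Lambda\to[0,\infty)$ such that $w\ge6$ outside $U_1$ and $\dot w=-w$ outside a compact subset of $O$. The cutoff argument is the usual one for transport equations; compare [16, Section 6.4].

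Given $x\in\Lambda\setminus U_1$, choose $t_-<0<t_+$ with $\psi_{t_\pm}x\in O$. Let $\zeta\ge0$ be smooth and compactly supported, with $\zeta(0)=1$ and $\zeta'$ supported near $t_\pm$. Let $\varphi\ge0$ be a narrow bump function at $x$. Then
$$w_x:=\int e^{-t}\zeta(t)\,\varphi\circ\psi_{-t}\,dt\qquad\text{satisfies}\qquad \dot w_x+w_x=\int e^{-t}\zeta'(t)\,\varphi\circ\psi_{-t}\,dt .$$
The last term is supported in $O$, and $w_x(x)>0$. A large multiple of a finite sum of such functions gives $w$.

[**(v)** resetting the frame] Substituting $w(x)$ in (4) gives a field of simplices on $\Lambda$. It is homotopic to $(Q_0,\Delta_0)$, by scaling $w$ down to $0$. We now modify it in the slab.

Use coordinates $(y,t)\in Y\times[0,1]$, with $Y:=S\cap\Lambda$, and let $Y_0:=Y\setminus\operatorname{int}S$. Put
$$w_-(y,t):=e^{-t}w(y,0),\qquad w_+(y,t):=e^{1-t}w(y,1).$$
Then $w=w_-$ near $t=0$, $w=w_+$ near $t=1$, and all three agree over $Y_0$.

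Apply Lemma 5 to $\Gamma:=Q(\cdot,w_-)^{-1}Q(\cdot,w)$, and replace the frame in the slab by $Q(\cdot,w_-)\Gamma'$. Replace $\chi(w)$ there by $(1-\rho(t))\chi(w_-)+\rho(t)\chi(w_+)$, where $\rho$ is a fixed smooth step, equal to $0$ near $0$ and to $1$ near $1$. Nothing changes near $t=0,1$ or over $Y_0$. So the new field is flow-differentiable and lies in the same homotopy class. Let $\xi$ be its restriction to $H$.

Over one passage through the slab, $\int\|Z\|\,dt$ exceeds the corresponding integral for $Q(\cdot,w_-)$ by at most $b$. If the passage avoids $U_1$, then $w_\pm\ge2$ and $\Delta=\Delta_*$, so the integral of the cost is at most $c_*$. For an arbitrary passage, the bound in (ii) shows that the integral of $\max\{c_\xi,0\}$ is at most a constant independent of $T'$, $S$ and $w$.

[**(vi)** average cost] Cut a trajectory in $\Lambda$ at its crossings of $S$. Each arc contains at most one passage through the slab and, outside it, at most one transition of $w$ through $[1,2]$. At all other times $c_\xi\le-\lambda_0$, because $w\le1$ only occurs in $U_1\subseteq U$. Hence every piece of such an arc, of duration $\ell$, satisfies
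$$\int c_\xi\,dt\le c_1-\lambda_0\ell, \tag{5}$$
with $c_1$ independent of $T'$. Fix $T':=\max\{T,2c_1/\lambda_0\}$.

An arc between consecutive crossings that meets $U_1$ has $\ell>T'$, so its integral is at most $-\lambda_0\ell/2$. One that avoids $U_1$ has $\ell>T$, so its integral is at most
$$c_*-\tfrac\lambda2(\ell-1)\le-\tfrac\lambda4\ell\le-\tfrac{\lambda_0}2\ell .$$
Using (5) on the two end pieces, we get
$$\int_0^tc_\xi(\psi_sx)\,ds\le2c_1-\lambda_0t/2\qquad\forall x\in\Lambda,\ t\ge0 .$$

By Lemma 2(i), the given configuration is homotopic on $\Lambda$ to a contracting one. By Lemma 2(ii), it is homotopic on $\mathcal C$ to one whose cost is below a negative constant near $\Lambda$. The sets $\psi_t(\mathcal C)$ decrease to $\Lambda$, so Lemma 2(i) applies on $\mathcal C$. Lemma 3 completes the proof. ∎

*Proof of Theorem 2.* The lower bound follows by restriction.

[**(i)** the space of configurations] Consider the configurations at one point. The admissible weights $q$ of a configuration form a convex set, and they can be chosen continuously. The map $(\xi,q)\mapsto((q_i\xi_i)_i,q)$ then shows that this space is homotopy equivalent to the space of spanning $m$-tuples with sum zero. That space is in turn homotopy equivalent to the Stiefel manifold $V_{n-1}(\mathbb R^{m-1})$. This manifold is $(m-n-1)$-connected, and for $m=n+1$ it is $SO(n)$.

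Any embedding of $H$ in the trivial bundle of rank $m-1$ gives a configuration on $\mathcal C$, by restricting a constant simplex of covectors. Such an embedding exists for $m\ge2n$, since $\dim\mathcal C\le n$. It exists for $m\ge n+1$ when $T\mathcal X$ is trivial over $\mathcal C$.

[**(ii)** the case $m\ge n+2$] Suppose that $m\ge\max\{m_*,n+2\}$ and that a configuration of size $m$ exists on $\mathcal C$. Let $\mathcal P$ be the finite union of the fixed points and the periodic orbits of period at most $T_m$. It satisfies P1 and P2.

Each of these orbits has a certificate of size $m$, obtained by repeating inequalities. The fibre in (i) is simply connected, so any two configurations over a point or a circle are homotopic. Theorem 1 therefore gives $m(\mathcal C)\le m$. This proves every claim except $m(\mathcal C)\le n+1$ when $m_*=n$ and $T\mathcal X$ is trivial over $\mathcal C$.

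[**(iii)** one spare inequality] In that case take $m=n+1\ge4$. The fibre is connected, with fundamental group $\mathbb Z/2$. Thus every configuration over a fixed point is realizable. By Theorem 1, it remains to prove the same over a periodic orbit $\gamma$.

Take a contracting configuration $(\xi_1,\dots,\xi_n)$ on $\gamma$, and add a spare label at $0$. Every configuration on $\gamma$ is homotopic either to this one, or to this one with a noncontractible loop of the fibre inserted. We insert such a loop at no cost.

A *move at $j$* slides the spare label along $s\xi_j$ from $s=0$ to $s=1$. It then slides the previous occupant of $\xi_j$ back to $0$. Both slides are smooth in time and stationary near their ends. The polytope $\Omega$ does not change. A sliding label enters the cost only when $s=1$, where $\dot s=0$, so the cost does not change either. Perform six moves, alternately at $1$ and at $2$. The three labels involved run through their six orderings along the path $\xi_1,0,\xi_2$, and return to their places.

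To see that this loop is not contractible, evaluate affine functions on the labelled points. Modulo constants, this gives a loop of injective linear maps $\mathbb R^{n-1}\to\mathbb R^{n+1}/\mathbb R\mathbf 1$. The maps stay injective as we straighten the path onto the edge $[\xi_1,\xi_2]$.

Let $\beta_j$ be the barycentric coordinates of the simplex. After straightening, $\beta_3,\dots,\beta_n$ give constant vectors. The quotient by these vectors is the plane $\mathbb R^3/\mathbb R\mathbf 1$, where the image of $\beta_1-\beta_2$ visits the six ordering sectors cyclically. So it winds once around the origin, and the loop represents the generator of $\pi_1(SO(n))$. ∎

**Remark 1.** The number $m(\mathcal C)$ is always finite. Lift any flow-differentiable configuration on $\mathcal C$ as in step (i) of the proof of Theorem 1. Then use the covectors $Q_0d_i$, with the $d_i$ a fine net of the unit sphere. Since $u\cdot Zu\le-\lambda$ for unit vectors $u$, the cost is negative.

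**Remark 2.** If $\gamma$ is a fixed point with real eigenvalues, or a periodic orbit with positive real multipliers, then $m(\gamma)=n$. Indeed, $H^*$ has an invariant oriented flag over $\gamma$, so Lemma 4 applies with $k=n-1$. Under Assumption 1, if all fixed points and periodic orbits in $\mathcal C\subset\mathbb R^n$ are of this kind, $n+1$ inequalities suffice.

## V. Extended examples: twisted frames

Both examples use one estimate. Let $\xi$ be contracting and of size $n$, and write $\nabla\xi_i=\sum_{j\ne i}r_{ij}(\xi_j-\xi_i)$. Evaluating at the vertices of $\Omega$ shows that $r_{ij}>0$. The frame $E:=(\xi_i-\xi_n)_{i<n}$ satisfies $\nabla E=EW$, where $W$ is linear in the $r_{ij}$ and $\operatorname{tr}W=-\sum r_{ij}$. Hence
$$\|W\|\le -C_n\operatorname{tr}W \tag{6}$$
for a constant $C_n$ depending only on $n$.

**Example 2** (*the extra inequality is needed*). On $(\mathbb R/\mathbb Z)\times\mathbb R^2\times\mathbb C$, where $n=5$, consider
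$$\dot\vartheta=1,\qquad\dot u=2\varepsilon u,\qquad\dot r=\varepsilon r(1-r),\qquad\dot z=(-\varepsilon+2\pi ir)z,$$
with $\varepsilon>0$. On the annulus $\mathcal C:=\{u=0,\ z=0,\ 0\le r\le1\}$, the system is strictly differentially positive for the cone $\delta u\ge|(\delta\vartheta,\delta r,\delta z)|$, and $H=\{\delta u=0\}$. There are no fixed points. The only periodic orbits in $\mathcal C$ are $r=0$ and $r=1$. Both are hyperbolic with positive multipliers, so $m_*=5$ by Remark 2. We claim that $m(\mathcal C)=6$ for small $\varepsilon$.

Otherwise Theorem 2 and Lemma 3 give a contracting configuration of size $5$. Express $E$ in the coordinate coframe on $r=0$, and in the coframe that rotates with $z$ on $r=1$. In both cases covectors are transported by $e^{tN}$, where $N$ is positive diagonal and of order $\varepsilon$. Thus
$$E(t)=e^{tN}E(0)G(t),\qquad \dot G=GW,\qquad G(0)=I.$$
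Periodicity gives $G(1)=E(0)^{-1}e^{-N}E(0)$. By (6), $\int_0^1\|W\|\,dt\le C_5\operatorname{tr}N$, so $G$ stays close to $I$. It is therefore homotopic, with fixed endpoints, to
$$\exp(t\log G(1))=E(0)^{-1}e^{-tN}E(0).$$
Hence the loop $E$ is contractible in the chosen coframe.

In the coordinate coframe, $E$ is then contractible on $r=0$ and homotopic to a full turn on $r=1$. The annulus is a homotopy between these two loops. This is impossible, since a full turn is not contractible in $GL(4,\mathbb R)$.

**Example 3** (*Theorem 1 fails for $m=n=3$*). On $(\mathbb R/\mathbb Z)^2\times\mathbb R$, let $\dot\vartheta=(1,\sqrt2)$ and $\dot u=\varepsilon u$, with $\mathcal C:=\{u=0\}$ and the cone $\delta u\ge|\delta\vartheta|$. There are no fixed points or periodic orbits. Consider a fixed triangle rotated by the angle $2\pi\vartheta_1$, and suppose that it is homotopic to a contracting configuration.

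For the latter, $\dot E=E(\varepsilon I+W)$. Since $|\det E|$ is bounded above and below, $\operatorname{tr}W$ has time average $-2\varepsilon$. By (6), the rows of $E$ turn at mean angular speed at most $2C_3\varepsilon$. The homotopy class forces the mean speed $2\pi$. So the configuration is not realizable for small $\varepsilon$.

## VI. Conclusion

For $n\ge3$, under Assumption 1 and with a trivial tangent bundle, the fixed points and periodic orbits determine the size of the smallest polyhedral certificate to within one inequality. They determine it exactly when one of them needs at least $n+2$. The results count inequalities and do not bound how fast the $F_i$ vary with the state. The trade-off between these two quantities remains open, as does the count for cone fields of one fixed linear type with more than $n$ facets.

## References

[1] F. Forni, Differential positivity on compact sets, arXiv:1508.04232, 2015.

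[2] F. Forni and R. Sepulchre, Differentially positive systems, *IEEE Trans. Automat. Control* 61, 2016.

[3] A. Mauroy, F. Forni and R. Sepulchre, An operator-theoretic approach to differential positivity, arXiv:1504.01548, 2015.

[4] F. Forni, A. Mauroy and R. Sepulchre, Differential positivity characterizes one-dimensional normally hyperbolic attractors, arXiv:1511.06996, 2015.

[5] D. Kousoulidis and F. Forni, Finding cones for K-cooperative systems, arXiv:1903.07924, 2019.

[6] S. Jafarpour and S. Coogan, Monotonicity and contraction on polyhedral cones, arXiv:2210.11576, 2022.

[7] N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.

[8] L. Benvenuti and L. Farina, Eigenvalue regions for positive systems, *Systems Control Lett.* 51, 2004.

[9] J. Bochi, Cocycles of isometries and denseness of domination, arXiv:1408.3859, 2014.

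[10] A. Calder and J. Siegel, On the width of homotopies, *Topology* 19, 1980.

[11] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[12] C. Bonatti and S. Crovisier, Récurrence et généricité, *Invent. Math.* 158, 2004.

[13] Y. Gutman, Mean dimension and Jaworski-type theorems, arXiv:1208.5248, 2012.

[14] K. J. Palmer, A diagonal dominance criterion for exponential dichotomy, *Bull. Austral. Math. Soc.* 17, 1977.

[15] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85, 1957.

[16] J. J. Duistermaat and L. Hörmander, Fourier integral operators II, *Acta Math.* 128, 1972.
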